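# Optimal Sobolev Norm Rates for Vector-Valued Regression with Bounded Outputs Depend on the Output Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal rates for vector-valued ridge regression do not depend on the dimension $D$ of the output space. We show that this independence fails in the misspecified setting when the outputs are bounded, and we quantify the failure. We prove a minimax lower bound for all $1\le D\le\infty$ and every kernel satisfying the usual eigenvalue and embedding conditions. We then construct kernels on which it is attained up to constants, uniformly in $D$. For scalar outputs, it follows that the lower bound of Fischer and Steinwart cannot be improved, although it is polynomially smaller than the ridge rate. For infinite-dimensional outputs, the ridge rate is optimal for every such kernel throughout the range in which ridge regression is known to attain it. The transition occurs when $D$ reaches a power of the sample size, determined by the supremum of a Gaussian series of eigenfunctions. We illustrate the phenomenon with polynomial kernels, for which ridge regression is suboptimal in low output dimension and nearly optimal in high output dimension.

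## 1. Introduction

An attraction of kernel regression with outputs in a Hilbert space $\mathcal Y$ is that its guarantees do not deteriorate with $D:=\dim\mathcal Y$. Let $(x_t,y_t)_{t=1}^n$ be independent copies of $(X,Y)\in E_X\times\mathcal Y$. The goal is to estimate $F_*(x)=\mathbb E[Y\mid X=x]$, and the standard method is the regularized least-squares (RLS) algorithm

$$\hat F_\lambda=\operatorname*{argmin}_{F\in\mathcal G}\Big\{\frac1n\sum_{t=1}^n\|y_t-F(x_t)\|^2+\lambda\|F\|_{\mathcal G}^2\Big\},$$

where $\mathcal G$ is the vector-valued reproducing kernel Hilbert space (RKHS) of the kernel $k_X\operatorname{Id}_{\mathcal Y}$.

Li et al. (2024) analyse its error in interpolation norms $\|\cdot\|_\gamma$. Their rates involve an eigenvalue exponent $p$, an embedding exponent $\alpha$ and a smoothness exponent $\beta$. For $\beta>\alpha-p$, the squared error is of order

$$n^{-\frac{\beta-\gamma}{\beta+p}}\tag{1}$$

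in every output dimension, and no method does better. Their lower bound places the signal on one line in $\mathcal Y$. When $\beta<\alpha$, it imposes no common bound on the targets.

We ask how far this optimality statement extends to bounded outputs, $\|Y\|\le1$. The answer depends on $D$. We prove that the best lower bound valid for all kernels with exponents $p$ and $\alpha$ is, up to constants,

$$\min\Big\{n^{-\frac{\beta-\gamma}{\beta+p}},\ \ D^{\frac{p+\gamma}{\alpha+p}}\,n^{-\frac{\alpha-\gamma}{\alpha+p}},\ \ n^{-\frac{\alpha-p-\gamma}{\alpha}}\Big\}.\tag{2}$$

**Relevant applications.** Outputs are bounded in least-squares classification, in the estimation of conditional mean embeddings with a bounded output kernel, and in functional regression with normalised responses. In such problems, a lower bound built from unbounded targets does not certify optimality.

**Related work.** For bounded scalar targets, Fischer and Steinwart (2020, Theorem 2) prove the lower rate

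$$n^{-\frac{\max\{\alpha,\beta\}-\gamma}{\max\{\alpha,\beta\}+p}},\tag{3}$$

and leave open the gap to (1) for $\beta<\alpha$. Li et al. (2022, Theorem 3) obtain the same rate for conditional mean embeddings. Zhang et al. (2024) and Li et al. (2024) close the gap for $\beta>\alpha-p$ by enlarging the class to unbounded targets. We keep the bounded class. Table 1 summarises the situation, and Section 7 gives a fuller comparison.

**Contributions of this work.**

- ***Lower rates in every dimension.*** Theorem 3 proves (2), and a refinement involving a Gaussian exponent $\omega$. The proof uses many output directions at once. No reduction to a single direction can give the result.
- ***Sharpness.*** For all admissible $p,\alpha,\omega$ we construct a kernel on which the lower bound is the minimax rate (Theorem 2 and Corollary 1). In particular, (3) cannot be improved for scalar outputs.
- ***Optimality of ridge regression.*** Let $\alpha-p<\beta<\alpha$. The rate (1) is optimal for all kernels exactly when $D\gtrsim n^{(\alpha-\beta)/(\beta+p)}$. For Hölder continuous kernels on bounded Euclidean domains, it is optimal for every $D$ (Corollary 2).
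- ***Conditional mean embeddings.*** With a translation-invariant output kernel, (3) is again unimprovable, even when $\mathcal Y$ is infinite-dimensional (Corollary 3).
- ***Polynomial kernels.*** For a polynomial kernel of degree $q$, the minimax $L_2$ rate is $\min\{n^{-\beta/(\beta+p)},(D^q/n)^{1/(q+1)}\}$ up to logarithms. No linear smoother improves on the first term (Theorem 4).

| | Outputs | Bounded targets | Lower rate | Shown to be attained |
|---|---|---|---|---|
| Fischer and Steinwart (2020) | $\mathbb R$ | yes | (3) | for $\beta\ge\alpha$ |
| Li et al. (2022) | mean embeddings | yes | (3) | for $\beta\ge\alpha$ |
| Li et al. (2024) | any $D$ | no | (1) | for $\beta>\alpha-p$ |
| This work | any $D$ | yes | (2) | for all $\beta$ and $D$, on an explicit kernel |

*Table 1: Lower rates under the eigenvalue and embedding conditions.*

**Organisation of this paper.** Section 2 fixes the setting. Section 3 constructs the kernels, and Section 4 gives upper rates for them. Section 5 contains the lower bound and its consequences. Section 6 treats polynomial kernels, and Section 7 discusses earlier work. All proofs are in the appendices.

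## 2. Mathematical Preliminaries

Let $E_X$ be a second countable locally compact Hausdorff space, let $X\sim\pi$, and let $\mathcal Y$ be a separable real Hilbert space of dimension $D\in\mathbb N\cup\{\infty\}$. Let $k_X$ be a bounded measurable kernel with separable RKHS $\mathcal H$. Its integral operator on $L_2(\pi)$ has positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$. We choose orthonormal eigenfunctions $e_i$ such that the $\sqrt{\mu_i}\,e_i$ are orthonormal in $\mathcal H$. Functions are identified with their equivalence classes, and $\|\cdot\|_\infty$ is the $\pi$-essential supremum.

**Vector-valued interpolation spaces.** For $F=\sum_ia_ie_i$ with $a_i\in\mathcal Y$, put

$$\|F\|_\gamma^2=\sum_i\mu_i^{-\gamma}\|a_i\|^2,\qquad F_\lambda=\sum_i\frac{\mu_i}{\mu_i+\lambda}\,a_ie_i .$$

These are the norms of Li et al. (2024), and $F_\lambda$ is the population ridge solution. Outside the closed span of the eigenfunctions, $\|\cdot\|_0$ denotes the $L_2(\pi;\mathcal Y)$ norm, and $\|\cdot\|_\gamma=\infty$ for $\gamma>0$.

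**Assumptions.** Throughout, $0<\beta\le2$, $0\le\gamma\le1$, $\gamma<\beta$ and $B>0$. We use the conditions

$$c_2i^{-1/p}\le\mu_i\le c_1i^{-1/p}\quad(i\ge1),\tag{EVD+}$$

$$\sum_i\mu_i^\alpha e_i(x)^2\le A^2\quad\pi\text{-a.e.},\tag{EMB}$$

$$\|F_*\|_\beta\le B,\tag{SRC}$$

$$\|Y\|\le1\quad\text{almost surely}.\tag{BND}$$

Here $0<p<\alpha\le1$. The inequality $p<\alpha$ is forced, since integrating (EMB) gives $\sum_i\mu_i^\alpha<\infty$.

Let $\mathcal P_D$ be the set of distributions with marginal $\pi$ that satisfy (SRC) and (BND). Define

$$\mathfrak R_n(D)=\inf_{\hat F}\sup_{P\in\mathcal P_D}\mathbb E\|\hat F-F_*\|_\gamma^2 .$$

The infimum is over all learning methods with values in $L_2(\pi;\mathcal Y)$. They may be randomised and may use $\pi$. Constants, including those hidden in $\lesssim$, $\asymp$ and "sufficiently large $n$", never depend on $n$, $D$, $\lambda$ or $P\in\mathcal P_D$.

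**The Gaussian exponent.** Let $g_i$ be independent standard normal variables. We introduce the condition

$$\mathbb E\Big\|\sum_{i\le m}g_ie_i\Big\|_\infty\le A_g\,m^{\omega/(2p)}\quad(m\ge1).\tag{GAU}$$

**Proposition 1 (Values of $\omega$).** *Assume (EVD+) and (EMB).*

1. *(GAU) holds with $\omega=\alpha+p$.*
2. *If $E_X$ is a bounded subset of a Euclidean space and $k_X$ is Hölder continuous, then (GAU) holds for every $\omega>\alpha$.*

We therefore take $\alpha<\omega\le\alpha+p$. The choice $\omega=\alpha+p$ amounts to no additional assumption. Define

$$\psi(\lambda)=\min\{\lambda^\beta,\ D\lambda^{\omega-p},\ \lambda^{\alpha-p}\},\qquad\lambda_n=\max\{n^{-\frac1{\beta+p}},\ (nD)^{-\frac1\omega},\ n^{-\frac1\alpha}\}.$$

The middle terms are omitted when $D=\infty$. Then $\psi(\lambda_n)=\lambda_n^{-p}/n$ and $\lambda_n\le n^{-1/3}$. Our rate is

$$\rho_n(D):=\frac{\lambda_n^{-p-\gamma}}n=\min\Big\{n^{-\frac{\beta-\gamma}{\beta+p}},\ D^{\frac{p+\gamma}\omega}n^{-\frac{\omega-p-\gamma}\omega},\ n^{-\frac{\alpha-p-\gamma}\alpha}\Big\}.$$

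For $\omega=\alpha+p$ this is (2). If in addition $D=1$, it is (3).

## 3. Approximation of Bounded Functions in Vector-valued Interpolation Spaces

A linear map into $\mathcal Y$ that is bounded by one on a Euclidean sphere has squared Hilbert–Schmidt norm at most $D$. We build a kernel for which this fact turns boundedness into smoothness, at a cost that grows with $D$.

**Definition 1 (Cell kernel).** Fix $0<p<\alpha\le1$ and $\alpha<\omega\le\alpha+p$. For $l\ge1$ put

$$\nu_l=2^{-l/p},\qquad r_l=2^{\lfloor l(\omega-\alpha)/p\rfloor},\qquad\delta_l=c_0\nu_l^{\alpha-p},$$

where $c_0$ is chosen so that $\sum_l\delta_l=1$. Let $U_l$ be a finite $\frac12$-net of the unit sphere of $\mathbb R^{r_l}$ that is invariant under permutations and sign changes of the coordinates. Let

$$E_l=\{l\}\times\{1,\dots,2^l/r_l\}\times U_l,\qquad E_X=\bigcup_{l\ge1}E_l .$$

We give $E_X$ the discrete topology, and $\pi$ spreads the mass $\delta_l$ uniformly over $E_l$. We call $E_l$ a *level* and $\{(l,c)\}\times U_l$ a *cell*. The kernel is

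$$k_X\big((l,c,u),(l',c',u')\big)=1+c_0^{-1}\nu_l^{1-\alpha}\langle u,u'\rangle\,\mathbf 1\{(l,c)=(l',c')\}.$$

**Proposition 2.** *The cell kernel is bounded and satisfies (EVD+), (EMB) and (GAU) with the exponents $p$, $\alpha$ and $\omega$.*

**Theorem 1 (Approximation of bounded functions).** *For the cell kernel, let $\|F\|_\beta\le B$ and $\|F\|_\infty\le1$. Then for $0<\lambda\le1$,*

$$\|F-F_\lambda\|_\gamma^2\le C\lambda^{-\gamma}\psi(\lambda),\qquad\|F-F_\lambda\|_\infty\le2 .$$

## 4. Upper Learning Rates

**Theorem 2 (Upper learning rates).**

1. *For every kernel satisfying (EVD+), $\mathfrak R_n(D)\le Cn^{-\frac{\beta-\gamma}{\beta+p}}$.*
2. *For the cell kernel, $\mathfrak R_n(D)\le C\rho_n(D)$.*
3. *For the cell kernel, let $P\in\mathcal P_D$, $\tau\ge1$ and $0<\lambda\le1$, and suppose $n\lambda^\alpha\ge C\tau\log(e/\lambda)$. With probability at least $1-4e^{-\tau}$,*

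$$\|\hat F_\lambda-F_*\|_\gamma^2\le C\tau^2\lambda^{-\gamma}\Big(\psi(\lambda)+\frac{\lambda^{-p}}n\Big).$$

Part 1 is the classical bound for an orthogonal series estimator. Part 3 shows that RLS, which does not use $\pi$, also attains $\rho_n(D)$. Indeed, for fixed $\tau$ and large $n$, the choice $\lambda=\lambda_n$ is admissible if $\beta+p>\alpha$, or if $D$ is fixed and finite. In general $\lambda=\lambda_n\log^{2/\alpha}n$ is admissible and loses only a power of $\log n$.

The RKHS of the cell kernel is not dense in $L_2(\pi)$. For the $L_2$ error this is immaterial.

**Proposition 3 (Dense hypothesis space).** *On the same space $(E_X,\pi)$ there is a bounded kernel whose RKHS is dense in $L_2(\pi)$, which satisfies (EVD+), (EMB) and (GAU) with the same exponents, and for which $\mathfrak R_n(D)\le C\rho_n(D)$ when $\gamma=0$.*

**Remark 1 (Noise condition).** Fischer and Steinwart (2020) replace (BND) by a bound on $\|F_*\|_\infty$ and a Bernstein condition on the noise. Theorem 2 and Proposition 3 hold in that class with the same proofs. The distributions in our lower bound belong to it after rescaling.

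## 5. Lower Bound

**Theorem 3 (Lower learning rates).** *Let $k_X$ and $\pi$ satisfy (EVD+), (EMB) and (GAU). There are constants $J,J_0>0$ with the following property. For all $n\ge1$, $D\in\mathbb N\cup\{\infty\}$ and $\tau>0$, and every learning method, there is $P\in\mathcal P_D$ such that*

$$\|\hat F-F_*\|_\gamma^2\ge\tau^2J\,\rho_n(D)$$

*with probability at least $1-J_0\tau-4n^{-p/3}$. In particular, $\mathfrak R_n(D)\gtrsim\rho_n(D)$ for sufficiently large $n$.*

The proof attaches an independent random output direction to each eigenfunction in a block. In one dimension these contributions can add up at some input and violate (BND). In high dimension they are nearly orthogonal, so that they add in quadrature at all inputs simultaneously.

Combining Theorems 2 and 3 gives the next two corollaries.

**Corollary 1 (Exact rate).** *For the cell kernel and sufficiently large $n$, $\mathfrak R_n(D)\asymp\rho_n(D)$ uniformly in $D$. When $\gamma=0$, the same holds for the kernel of Proposition 3.*

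Thus no lower bound based on (EVD+), (EMB) and (GAU) can exceed $\rho_n(D)$. Taking $\omega=\alpha+p$ and $D=1$ shows that (3) is attained. On that kernel the scalar problem is polynomially easier than the infinite-dimensional one whenever $\beta<\alpha$. A lower bound that places the signal on a known line cannot exceed $\mathfrak R_n(1)$, so it cannot prove Theorem 3.

**Corollary 2 (Optimality of the ridge rate).** *Assume (EVD+), (EMB) and $\beta>\alpha-p$. For sufficiently large $n$, we have $\mathfrak R_n(D)\asymp n^{-\frac{\beta-\gamma}{\beta+p}}$ in each of the following cases:*

1. *$D\ge n^{(\alpha-\beta)/(\beta+p)}$, and in particular $D=\infty$;*
2. *$D$ is arbitrary, $E_X$ is a bounded subset of a Euclidean space, and $k_X$ is Hölder continuous.*

Indeed, for $\beta\ge\alpha-p$ the rate $\rho_n(D)$ equals (1) exactly when $D\ge n^{(\omega-\beta-p)/(\beta+p)}$, and Proposition 1 supplies $\omega$. In both cases RLS attains the rate, by Li et al. (2024, Theorem 3). Corollary 1 shows that the threshold in the first case cannot be lowered by more than a constant factor. It also shows that for $\beta<\alpha-p$, no output dimension makes (1) a lower bound for all kernels.

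### 5.1 Rates for conditional mean embeddings

Let $k_Z$ be a continuous, non-constant, translation-invariant kernel on a Euclidean space, with $k_Z(z,z)=1$. Let $\mathcal Y$ be its RKHS. Write $\mathfrak R_n^{\mathrm{cme}}$ for the minimax risk over those distributions in $\mathcal P_D$ for which $Y=k_Z(Z,\cdot)$ for some random variable $Z$.

**Corollary 3 (Mean embeddings have the scalar rate).** *Assume (EVD+), (EMB) and (GAU), and suppose that the constant function satisfies $\|1\|_\beta<B$. Then $\mathfrak R_n^{\mathrm{cme}}\gtrsim\rho_n(1)$ for sufficiently large $n$. For the cell kernel, parts 2 and 3 of Theorem 2 hold on this class with $D$ replaced by $1$. Hence $\mathfrak R_n^{\mathrm{cme}}\asymp\rho_n(1)$ for the cell kernel when $B>1$.*

The lower rate of Li et al. (2022) is therefore unimprovable under (EVD+) and (EMB) alone. For Hölder continuous input kernels on bounded Euclidean domains, it improves to (1) for all $\beta>\alpha-p$.

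## 6. Example: Polynomial Kernels

The dependence on $D$ also occurs for a standard kernel. Let $\pi$ be the uniform measure on $E_X=\{-1,1\}^{\mathbb N}$. For $0<p<1$ and $q\in\mathbb N$, let

$$k_X(x,x')=\Big(1+\sum_{i\ge1}i^{-1/p}x_ix_i'\Big)^q .$$

This is the polynomial kernel applied to a Hilbert-valued covariate with independent scores. The case $q=1$ is linear regression between Hilbert spaces. The eigenfunctions are uniformly bounded, (EVD+) holds up to a logarithmic factor, and (EMB) holds for every $\alpha>p$.

A *linear smoother* is a method $\hat F=\sum_tw_t(\cdot)\,y_t$ whose scalar weight functions have finite $\gamma$-norm and depend only on $x_1,\dots,x_n$. RLS with a parameter chosen without the outputs is an example.

**Theorem 4 (Polynomial kernel rates).** *Put*

$$\varepsilon_n=\min\Big\{n^{-\frac\beta{\beta+p}},\ \Big(\frac{D^q}n\Big)^{\frac1{q+1}}\Big\}.$$

*For sufficiently large $n$ and all $D$,*

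$$\varepsilon_n^{1-\gamma/\beta}\lesssim\mathfrak R_n(D)\lesssim(\varepsilon_n\log^qn)^{1-\gamma/\beta}.$$

*The upper bound is attained by a thresholding estimator that does not depend on $D$. Every linear smoother satisfies*

$$\sup_{P\in\mathcal P_D}\mathbb E\|\hat F-F_*\|_\gamma^2\gtrsim n^{-\frac{\beta-\gamma}{\beta+p}} .$$

For $\gamma=0$, the rate is $\rho_n(D)$ with the limiting exponents $\alpha=p$ and $\omega=p+p/q$.

By Li et al. (2024, Theorem 3), RLS attains (1) here with $p$ replaced by any slightly larger number. It is therefore nearly optimal when $D\ge n^{(p/q-\beta)/(\beta+p)}$. When $\beta<p/q$ and $D$ is a smaller power of $n$, its worst-case expected error is suboptimal by a power of $n$.

For example, take $q=1$, $p=\frac12$, $\beta=\frac14$ and $\gamma=0$. Up to logarithms, the minimax risk is $\sqrt{D/n}$ for $D\le n^{1/3}$ and $n^{-1/3}$ for larger $D$.

## 7. Related Work

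Caponnetto and De Vito (2007) establish optimal well-specified rates for finite-dimensional outputs. Li et al. (2022, 2024) treat infinite-dimensional outputs and misspecification, and Meunier et al. (2024) extend the analysis to spectral algorithms. The minimax lower bounds of Li et al. come from scalar subproblems. Our results do not contradict theirs. They show that dropping boundedness, as in Zhang et al. (2024), is necessary for a general optimality theorem in fixed finite dimension, and unnecessary in infinite dimension.

The closest result on output dimension is due to Liu (2026), who studies Lipschitz operators under product measures. The rates there are logarithmic, with a transition at $D\approx\log n$. That work also uses a random matrix prior. Building on Adcock et al. (2024), it also bounds a Hilbert–Schmidt norm by $\sqrt D$ times an operator norm, as we do in Theorem 1. There the constraint concerns the derivative of the target. Here it concerns the values, and it changes polynomial rates.

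Raskutti et al. (2012) observed that a global supremum bound can accelerate minimax rates in scalar sparse additive models. The scalar upper bound in Theorem 4 follows Eskenazis and Ivanisvili (2022), who introduced the Bohnenblust–Hille inequality into learning theory. Vector-valued forms of that inequality are known (Defant and Sevilla-Peris, 2009). The bound for linear smoothers uses the quadratic hull argument of Donoho et al. (1990). Our lower bound combines Assouad's method (Tsybakov, 2009) with the classical use of random signs to obtain small suprema (Kahane, 1985).

We do not determine the minimax rate of every individual kernel. Theorem 3 is sharp over the class of kernels with given exponents, and a particular kernel can be harder. We also do not address unbounded targets with $\beta<\alpha-p$.

# Appendices

Appendices A to D follow the order of the main text. Appendix E states the published results (E1)–(E5) used in the proofs.

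## Appendix A. Proofs of Sections 2 and 3

### A.1 Proof of Proposition 1

Write $\phi_m=(e_1,\dots,e_m)$. By (EMB) and (EVD+), on a set $E'$ of full measure,

$$\|\phi_m(x)\|_2\le V_m:=A\mu_m^{-\alpha/2}\lesssim m^{\alpha/(2p)}.$$

The Cauchy–Schwarz inequality bounds the left side of (GAU) by $\sqrt m\,V_m$. This proves part 1.

For part 2, let $\vartheta$ be a Hölder exponent of $k_X$. Bessel's inequality in $\mathcal H$ gives

$$\|\phi_m(x)-\phi_m(x')\|_2^2\le\mu_m^{-1}\|k_X(x,\cdot)-k_X(x',\cdot)\|_{\mathcal H}^2\lesssim m^{1/p}|x-x'|^\vartheta .$$

Hence $\phi_m(E')$ has an $m^{-1/2}$-net, contained in $\phi_m(E')$, with $N\le Cm^C$ points. By (E4), the left side of (GAU) is at most

$$V_m\sqrt{2\log(2N)}+1\lesssim m^{\alpha/(2p)}\sqrt{\log(em)} .\qquad\blacksquare$$

### A.2 Proof of Proposition 2

Put $h_l^2=2^l/\delta_l=\nu_l^{-\alpha}/c_0$. For $1\le a\le r_l$, let $e_{l,c,a}$ equal $h_lu_a$ at the point $(l,c,u)$ and vanish outside that cell.

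By symmetry, the uniform distribution on $U_l$ has mean zero and covariance $\operatorname{Id}/r_l$. Each cell has mass $\delta_lr_l/2^l$. So the $e_{l,c,a}$ and the constant $1$ are orthonormal, and

$$k_X(x,x')=1+\sum_l\nu_l\sum_{c,a}e_{l,c,a}(x)\,e_{l,c,a}(x').$$

The eigenvalues are $1$ and the $\nu_l$, the latter with multiplicity $2^l$. Thus $\mu_i=2^{-\lfloor\log_2i\rfloor/p}$, which gives (EVD+).

On $E_l$ we have $\sum_i\mu_i^\alpha e_i^2=1+\nu_l^\alpha h_l^2=1+1/c_0$. This gives (EMB) and, since $\alpha\le1$, boundedness.

For (GAU), write $g_c=(g_{c,a})_a\in\mathbb R^{r_l}$. By (E4) and $\omega>\alpha$,

$$\mathbb E\Big\|\sum_{c,a}g_{c,a}e_{l,c,a}\Big\|_\infty\le h_l\,\mathbb E\max_c\|g_c\|_2\le h_l\big(\sqrt{r_l}+\sqrt{2l\log2}\big)\lesssim\nu_l^{-\omega/2}.\tag{4}$$

By Jensen's inequality, deleting terms from a Gaussian series does not increase its expected norm. Summing (4) over $l\le\log_2m$ and adding the constant term gives (GAU). $\blacksquare$

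### A.3 Proof of Theorem 1

Since $F$ lies in the closed span of the eigenfunctions,

$$F(l,c,u)=\bar F+T_{l,c}u,$$

where $\bar F=\int F\,d\pi$ and $T_{l,c}:\mathbb R^{r_l}\to\mathcal Y$ is linear. We have $\|\bar F\|\le1$. Every point has positive mass and $U_l=-U_l$, so

$$\|T_{l,c}u\|=\tfrac12\|F(l,c,u)-F(l,c,-u)\|\le1\qquad(u\in U_l).$$

On the cell, $F-F_\lambda=\frac\lambda{1+\lambda}\bar F+\frac\lambda{\nu_l+\lambda}T_{l,c}u$. This proves the supremum bound.

As $U_l$ is a $\frac12$-net, $T_{l,c}$ has operator norm at most $2$. Its rank is at most $\min\{D,r_l\}$, so

$$\|T_{l,c}\|_{\mathrm{HS}}^2\le4\min\{D,r_l\}.\tag{5}$$

Let $\Pi_l$ be the projection onto the eigenspace of $\nu_l$. Using $r_l\ge\frac12\nu_l^{\alpha-\omega}$,

$$\|\Pi_lF\|_0^2=\frac{\delta_l}{2^l}\sum_c\|T_{l,c}\|_{\mathrm{HS}}^2\le4\delta_l\min\{D/r_l,1\}\le8c_0\min\{D\nu_l^{\omega-p},\nu_l^{\alpha-p}\}.\tag{6}$$

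If $\psi(\lambda)=\lambda^\beta$, the first claim is (E1).

Otherwise $\psi(\lambda)=K\lambda^b<\lambda^\beta$, where $(K,b)$ is $(D,\omega-p)$ or $(1,\alpha-p)$. Since $K\ge1$ and $\lambda\le1$, this forces $b>\beta>\gamma$. Also $b\le\alpha\le1$. By (6),

$$\|F-F_\lambda\|_\gamma^2\le\lambda^2+8c_0K\sum_l\min\{1,\lambda/\nu_l\}^2\nu_l^{b-\gamma}\lesssim K\lambda^{b-\gamma}.$$

In the last step, the sums over $\nu_l\le\lambda$ and $\nu_l>\lambda$ are geometric, and $0<b-\gamma<2$. $\blacksquare$

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 2

Write $F_*=\sum_ia_ie_i$, and let $F_\lambda$ be its population ridge solution. Put $\hat a_i=\frac1n\sum_ty_te_i(x_t)$. Then $\mathbb E\hat a_i=a_i$, and (BND) gives $\mathbb E\|\hat a_i-a_i\|^2\le1/n$.

Let $\tilde F=\sum_{\mu_i\ge\lambda}\hat a_ie_i$. This sum has at most $C\lambda^{-p}$ terms. Moreover, $\lambda/(\mu_i+\lambda)\ge\frac12$ when $\mu_i<\lambda$. Hence

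$$\mathbb E\|\tilde F-F_*\|_\gamma^2\le C\frac{\lambda^{-p-\gamma}}n+4\|F_*-F_\lambda\|_\gamma^2 .\tag{7}$$

Part 1 follows from (E1) with $\lambda=n^{-1/(\beta+p)}$. Part 2 follows from Theorem 1 with $\lambda=\lambda_n$.

For part 3 we apply (E2). Condition (BND) allows $\sigma=R=2$, and Theorem 1 gives $Q_\lambda=2$. By (EVD+), $\mathcal N(\lambda)\lesssim\lambda^{-p}$ and $g_\lambda\lesssim\log(e/\lambda)$. So the sample size condition of (E2) holds when $C$ is large enough. Theorem 1 with $\gamma=0$ then gives

$$\|\hat F_\lambda-F_\lambda\|_\gamma^2\lesssim\frac{\tau^2}{n\lambda^\gamma}\Big(\lambda^{-p}+\frac{\psi(\lambda)}{\lambda^\alpha}+\frac1{n\lambda^\alpha}\Big)\lesssim\tau^2\lambda^{-\gamma}\Big(\frac{\lambda^{-p}}n+\psi(\lambda)\Big),$$

where we used $n\lambda^\alpha\ge1$. Adding the bias from Theorem 1 completes the proof. $\blacksquare$

### B.2 Proof of Proposition 3

Let $\mathcal A_l$ be the space of functions that are constant on $\bigcup_{j>l}E_j$, so that $\mathcal A_0$ consists of the constants. The $e_{l,c,a}$ lie in $\mathcal A_l$ and are orthogonal to $\mathcal A_{l-1}$. Let $\mathcal W_l$ be the orthogonal complement in $\mathcal A_l$ of these functions and of $\mathcal A_{l-1}$. The old eigenspaces and the $\mathcal W_l$ together span $L_2(\pi)$.

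The space $\mathcal A_l$ corresponds to a finite partition of $E_X$. Let $\epsilon_l$ be the smallest mass of one of its parts. Then

$$\epsilon_l\le|E_l|^{-1}\le2^{-l},\qquad\dim\mathcal A_l\le1/\epsilon_l,\qquad\|f\|_\infty^2\le\|f\|_{L_2}^2/\epsilon_l\quad(f\in\mathcal A_l).$$

The last inequality also holds for $\mathcal Y$-valued functions. It implies that the squares of an orthonormal basis of $\mathcal W_l$ sum to at most $1/\epsilon_l$ at each point.

Add each $\mathcal W_l$ to the kernel as an eigenspace with eigenvalue $\eta_l=e^{-1/\epsilon_l}$. Then

$$\sum_l\eta_l^s/\epsilon_l<\infty\quad\text{for every }s>0.\tag{8}$$

The new RKHS is dense in $L_2(\pi)$. The assumptions follow from (8):

- The choices $s=1$ and $s=\alpha$ give boundedness and (EMB).
- The choice $s=p$ shows that $O(\lambda^{-p})$ new eigenvalues are at least $\lambda$. So (EVD+) persists.
- The space $\mathcal W_l$ contributes at most $1/\epsilon_l$ to the expectation in (GAU). The choice $s=\omega/2$ gives $\sum_{\eta_l\ge\mu_m}1/\epsilon_l\lesssim\mu_m^{-\omega/2}$. Together with (4), this gives (GAU).

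Now write $F_*=F^0+F^1$, where $F^1$ is the component in the spaces $\mathcal W_l$. By (SRC) and (8),

$$\|F^1\|_\infty\le B\sum_l\eta_l^{\beta/2}\epsilon_l^{-1/2}\le C .$$

Hence $\|F^0\|_\infty\le1+C$. By Theorem 1, after rescaling, and the argument for (7), the series estimator in the old eigenfunctions estimates $F^0$ with risk $O(\rho_n(D))$.

Estimate $F^1$ by the empirical coefficients in those $\mathcal W_l$ with $\eta_l\ge n^{-1/\beta}$. These spaces all lie in one $\mathcal A_L$ with $1/\epsilon_L\le\beta^{-1}\log n$, unless there are none. The risk is therefore at most $(\beta^{-1}\log n+B^2)/n$. This is $O(\rho_n(D))$, because $\rho_n(D)\ge n^{p/3-1}$. $\blacksquare$

## Appendix C. Proofs of Section 5

### C.1 A hypercube of bounded distributions

Fix a set $\mathcal I$ of $s$ eigenfunction indices, orthonormal vectors $v_1,\dots,v_d\in\mathcal Y$ and $\tau>0$. For $\theta\in\{-1,1\}^{\mathcal I\times\{1,\dots,d\}}$, define

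$$F^\theta=\frac\tau{\sqrt{nd}}\sum_{i\in\mathcal I}\sum_{j\le d}\theta_{ij}\,e_iv_j .$$

Let $P_\theta$ be the law of $(X,F^\theta(X)+\xi)$, where $\xi=\sum_j\xi_jv_j$. The $\xi_j$ are independent of each other and of $X$, with density

$$f(z)=\frac3{2h^3}(h-|z|)_+^2,\qquad h=\frac1{2\sqrt d}.$$

Then $\xi$ is centred and $\|\xi\|\le\frac12$. Finally, put

$$V=\Big\|\sum_{i\in\mathcal I}e_i^2\Big\|_\infty^{1/2},\qquad W=\mathbb E\Big\|\sum_{i\in\mathcal I}g_ie_i\Big\|_\infty,\qquad\Delta=\frac s{4n}\min_{i\in\mathcal I}\mu_i^{-\gamma}.$$

**Lemma 1.** *Fix a learning method.*

1. *If $\theta$ is uniform and the sample is drawn from $P_\theta$, then $\|\hat F-F^\theta\|_\gamma^2\ge\tau^2\Delta$ with probability at least $1-28\tau-4/s$.*
2. *Suppose that, for some $K>0$,*

$$s\max_{i\in\mathcal I}\mu_i^{-\beta}\le Kn,\qquad V+W/\sqrt d\le K\sqrt n.\tag{9}$$

*Then there is $P\in\mathcal P_D$ under which $\|\hat F-F_*\|_\gamma^2\ge\tau^2\Delta$ with probability at least $1-J_0\tau-4/s$. Here $J_0$ depends only on $K$ and $B$.*

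**Proof.** *Step 1: neighbouring distributions.* Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The function $\sqrt f$ is absolutely continuous, and its derivative has squared $L_2$ norm $3/h^2=12d$. Thus a shift of $f$ by $z$ has $H^2\le12dz^2$.

Changing one sign $\theta_{ij}$ shifts one output coordinate by $2\tau e_i(x)/\sqrt{nd}$. Since $\|e_i\|_{L_2}=1$, neighbouring distributions satisfy $H^2\le48\tau^2/n$. The quantity $H^2$ is subadditive over products, and total variation is at most $H$. So the laws of the two samples are within total variation $7\tau$.

*Step 2: many signs are wrong.* Index the pairs $(i,j)$ by $a$. Let $\hat\theta_a\in\{-1,1\}$ be the sign of the coefficient of $\hat F$ along $e_iv_j$, and put

$$Z=\frac1{sd}\sum_a\hat\theta_a\theta_a .$$

For $a\ne b$, condition on all signs except $\theta_a$. Then $\mathbb E[\hat\theta_a\hat\theta_b\theta_b\theta_a]$ is half the difference between the expectations of the $\pm1$-valued statistic $\hat\theta_a\hat\theta_b\theta_b$ under two neighbours. By Step 1 it is at most $7\tau$. Therefore

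$$\mathbb EZ^2\le\frac1s+7\tau,\qquad\mathbb P\big(Z>\tfrac12\big)\le\frac4s+28\tau .$$

If $Z\le\frac12$, at least $sd/4$ signs are wrong. Each wrong sign contributes at least $\mu_i^{-\gamma}\tau^2/(nd)$ to the squared error. This proves part 1.

*Step 3: most vertices are admissible.* By (9), $\|F^\theta\|_\beta^2\le K\tau^2$. We take $J_0\ge\sqrt K/B$, so that the claim is void unless $K\tau^2\le B^2$. We may thus assume (SRC).

Apply (E3) with $T$ the support of the law of $(e_i(X))_{i\in\mathcal I}$. With (9), this gives

$$\mathbb E_\theta\|F^\theta\|_\infty\le\frac{C\tau}{\sqrt{nd}}\big(\sqrt d\,V+W\big)\le CK\tau .$$

By Markov's inequality, $\|F^\theta\|_\infty\le\frac12$ with probability at least $1-2CK\tau$. For such $\theta$ we have $P_\theta\in\mathcal P_D$.

The intersection of this event with that of part 1 has probability at least $1-(28+2CK)\tau-4/s$. If this number is positive, some admissible $\theta$ has a conditional error probability at least as large. This proves part 2. $\blacksquare$

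### C.2 Proof of Theorem 3

Take $s=\lceil\lambda_n^{-p}\rceil$, $\mathcal I=\{s+1,\dots,2s\}$ and $d=\min\{D,n\}$. By (EVD+), $\mu_i\asymp\lambda_n$ on $\mathcal I$.

We verify (9). By the definition of $\lambda_n$ and (EMB),

$$s\max_{i\in\mathcal I}\mu_i^{-\beta}\lesssim\lambda_n^{-p-\beta}\le n,\qquad V^2\le A^2\mu_{2s}^{-\alpha}\lesssim\lambda_n^{-\alpha}\le n .$$

By (GAU) and Jensen's inequality, $W^2\lesssim\lambda_n^{-\omega}$. We have $\lambda_n^{-\omega}\le nD$. We also have $\lambda_n^{-\omega}\le n^{\omega/\alpha}\le n^2$, because $\omega\le\alpha+p<2\alpha$. Hence $W^2\lesssim nd$.

So (9) holds with $K$ independent of $n$ and $D$. Finally, $\Delta\asymp\lambda_n^{-p-\gamma}/n=\rho_n(D)$ and $s\ge n^{p/3}$. Lemma 1 gives the probability bound. Taking $\tau=1/(4J_0)$ gives the bound in expectation. $\blacksquare$

### C.3 Proof of Corollary 3

*Lower bound.* Choose $z_\pm$ such that the vectors $y_\pm=k_Z(z_\pm,\cdot)$ are distinct. Put $\bar y=\frac12(y_++y_-)$ and $w=\frac12(y_+-y_-)$.

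Consider a scalar problem $(X,Y')$ with $|Y'|\le1$ and regression function $f$, where $\|f\|_\beta\le B-\|1\|_\beta$. Draw $Z=z_\pm$ with probabilities $(1\pm Y')/2$. The conditional mean embedding is $F_*=\bar y+fw$, and $\|F_*\|_\beta\le B$.

Any estimator $\hat F$ of $F_*$ yields the randomised estimator $\hat f=\langle\hat F-\bar y,w\rangle/\|w\|^2$. It satisfies $\|w\|\,\|\hat f-f\|_\gamma\le\|\hat F-F_*\|_\gamma$. Now apply Theorem 3 with $D=1$.

*Upper bound.* By Bochner's theorem, $k_Z(z,z')=\int\cos\langle\zeta,z-z'\rangle\,\Lambda(d\zeta)$ for a probability measure $\Lambda$. Hence there is a linear isometry $\iota:\mathcal Y\to L_2(\Lambda;\mathbb R^2)$ with

$$\big(\iota k_Z(z,\cdot)\big)(\zeta)=(\cos\langle\zeta,z\rangle,\ \sin\langle\zeta,z\rangle).$$

For each $x$, the function $\iota F_*(x)$ is an average of such functions. Its values therefore have norm at most one, $\Lambda$-almost everywhere.

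Fix a cell and let $T=T_{l,c}$ be as in A.3. For almost every $\zeta$, the linear map $T_\zeta:u\mapsto(\iota Tu)(\zeta)\in\mathbb R^2$ is bounded by one on the finite set $U_l$. Thus $\|T_\zeta\|_{\mathrm{HS}}^2\le8$, and

$$\|T\|_{\mathrm{HS}}^2=\int\|T_\zeta\|_{\mathrm{HS}}^2\,\Lambda(d\zeta)\le8 .$$

So (5) holds with $D=1$, up to a factor $2$. This is the only place where $D$ enters the proofs of Theorems 1 and 2. For the cell kernel, $\|1\|_\beta=1$. $\blacksquare$

## Appendix D. Proofs of Section 6

**Spectrum.** Let $\chi_S(x)=\prod_{i\in S}x_i$. Put $w_0=1$ and $w_i=i^{-1/p}$ for $i\ge1$. Expanding the power gives

$$k_X(x,x')=\sum_{|S|\le q}\mu_S\,\chi_S(x)\chi_S(x').$$

Here $\mu_S$ is the sum of $w_{i_1}\cdots w_{i_q}$ over the tuples in which $S$ is the set of positive indices occurring an odd number of times. Hence

$$\prod_{i\in S}w_i\le\mu_S\le q!\Big(\sum_{i\ge0}w_i\Big)^q\prod_{i\in S}w_i .$$

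For $M\ge1$, at most $M(1+\log M)^{q-1}$ tuples in $\mathbb N^q$ have product at most $M$. Therefore

$$\#\{S:\mu_S\ge\lambda\}\lesssim\lambda^{-p}\log^{q-1}(e/\lambda)\qquad(0<\lambda\le1).\tag{10}$$

Also $\sum_S\mu_S^\alpha<\infty$ for $\alpha>p$, which is (EMB).

**Lower bound.** Let

$$N=\lceil(n\varepsilon_n)^{1/q}\rceil,\qquad L=\lceil\varepsilon_n^{-p/(q\beta)}\rceil .$$

Since $\varepsilon_n\le n^{-\beta/(\beta+p)}$, we have $N\le L$. Also $N\to\infty$ uniformly in $D$.

Let $\mathcal I$ consist of the $q$-element subsets of $\{L+1,\dots,L+N\}$, and let $d=\min\{D,n\}$. Then

$$s=\binom Nq\asymp n\varepsilon_n,\qquad\mu_S\asymp L^{-q/p}\asymp\varepsilon_n^{1/\beta}\quad(S\in\mathcal I).$$

So the first condition in (9) holds, and $V^2=s\lesssim n$. The Gaussian series depends on only $N$ binary variables, so (E4) gives

$$W^2\lesssim sN\asymp(n\varepsilon_n)^{1+1/q}\le\min\{nD,n^2\}=nd .$$

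Lemma 1 now applies with $\Delta\asymp\varepsilon_n^{1-\gamma/\beta}$ and a small fixed $\tau$.

**Linear smoothers.** Use the same set $\mathcal I$ with $\varepsilon_n$ replaced by $n^{-\beta/(\beta+p)}$, and take $d=1$. Consider targets $fv_1$ with the noise $\xi$ of C.1.

Conditionally on the inputs, the risk of a linear smoother is $Q(f)+Q_0$, where $Q$ is a non-negative quadratic form and $Q_0$ does not depend on $f$. Moreover,

$$\mathbb E_\theta\,Q\Big(\frac\tau{\sqrt n}\sum_{S\in\mathcal I}\theta_S\chi_S\Big)=\frac{\tau^2}n\sum_{S\in\mathcal I}Q(\chi_S)=\frac1s\sum_{S\in\mathcal I}Q\big(\tau\sqrt{s/n}\,\chi_S\big).$$

So the average risk over the targets $\tau\sqrt{s/n}\,\chi_Sv_1$ equals the average risk over the hypercube. By part 1 of Lemma 1, the latter is at least $\frac12\tau^2\Delta\asymp n^{-(\beta-\gamma)/(\beta+p)}$, for a small fixed $\tau$ and large $n$.

For small $\tau$, each of these $s$ targets satisfies (SRC) and has supremum norm at most $\frac12$. The corresponding distributions thus lie in $\mathcal P_D$.

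**Upper bound.** Write $F_*=\sum_Sa_S\chi_S$ and $b=2q/(q+1)$.

Suppose first that $D<\infty$, and let $g$ be a standard Gaussian vector in $\mathcal Y$. Apply (E5) to $\langle F_*,g\rangle$, whose supremum norm is at most $\|g\|$, and take expectations. Since $\mathbb E|\langle a,g\rangle|^b=\|a\|^b\,\mathbb E|g_1|^b$, we obtain

$$\sum_S\|a_S\|^b\lesssim\mathbb E\|g\|^b\le D^{q/(q+1)}.\tag{11}$$

For any $D$, put

$$\mathcal S_n=\{S:\mu_S\ge n^{-1/\beta}\},\qquad t_n=\frac{1+\sqrt{(4+4/\beta)\log n}}{\sqrt n}.$$

As $\sum_S\mu_S<\infty$, we have $|\mathcal S_n|\lesssim n^{1/\beta}$. With $\hat a_S=\frac1n\sum_ty_t\chi_S(x_t)$, define

$$\tilde F=\sum_{S\in\mathcal S_n}\hat a_S\,\mathbf 1\{\|\hat a_S\|>2t_n\}\,\chi_S .$$

We have $\mathbb E\|\hat a_S-a_S\|\le n^{-1/2}$, and changing one observation changes $\hat a_S$ by at most $2/n$. McDiarmid's inequality gives

$$\mathbb P(\|\hat a_S-a_S\|>t_n)\le n^{-2-2/\beta}.$$

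Let $\mathcal E$ be the event that $\|\hat a_S-a_S\|\le t_n$ for all $S\in\mathcal S_n$. Its complement has probability $O(n^{-2-1/\beta})$. The squared error is always $O(n^{1+1/\beta})$, because $\|\hat a_S\|\le1$. So the complement contributes $O(1/n)$ to the risk.

On $\mathcal E$, a retained coefficient has error at most $t_n\le\|a_S\|$. A discarded coefficient in $\mathcal S_n$ has error $\|a_S\|\le3t_n$. Therefore $\|\tilde F-F_*\|_\beta\le B$, and

$$\|\tilde F-F_*\|_0^2\le\sum_S\min\{9t_n^2,\|a_S\|^2\}+\frac{B^2}n .$$

We bound this sum in two ways. Splitting at $\mu_S=n^{-1/(\beta+p)}$ and using (10) and (SRC) gives $O(n^{-\beta/(\beta+p)}\log^qn)$. When $D<\infty$, (11) gives

$$(3t_n)^{2-b}\sum_S\|a_S\|^b\lesssim\Big(\frac{D^q\log n}n\Big)^{\frac1{q+1}}.$$

Hence $\|\tilde F-F_*\|_0^2\lesssim\varepsilon_n\log^qn$ on $\mathcal E$. Hölder's inequality $\|\cdot\|_\gamma\le\|\cdot\|_0^{1-\gamma/\beta}\|\cdot\|_\beta^{\gamma/\beta}$ and the bound $1/n\le\varepsilon_n\le1$ complete the proof of Theorem 4. $\blacksquare$

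## Appendix E. Auxiliary Results

**(E1) Bias** (Li et al., 2024, Lemma 1). For $0\le\gamma\le\beta\le2$ and $\lambda>0$,

$$\|F-F_\lambda\|_\gamma^2\le\|F\|_\beta^2\,\lambda^{\beta-\gamma}.$$

**(E2) Variance** (Li et al., 2024, Theorem 8, Appendix A.2). Assume (EMB) and $\|F_*\|_\infty<\infty$. Assume also that

$$\mathbb E\big[\|Y-F_*(X)\|^m\mid X\big]\le\tfrac12m!\,\sigma^2R^{m-2}\qquad(m\ge2).$$

Let $F_\lambda$ be the population ridge solution of $F_*$, and put

$$\mathcal N(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda},\quad Q_\lambda=\max\{\|F_*-F_\lambda\|_\infty,R\},\quad g_\lambda=\log\Big(2e\,\mathcal N(\lambda)\frac{\mu_1+\lambda}{\mu_1}\Big).$$

If $0\le\gamma\le1$, $\tau\ge1$ and $n\ge8A^2\tau g_\lambda\lambda^{-\alpha}$, then with probability at least $1-4e^{-\tau}$,

$$\|\hat F_\lambda-F_\lambda\|_\gamma^2\le\frac{576\tau^2}{n\lambda^\gamma}\Big(\sigma^2\mathcal N(\lambda)+\frac{A^2\|F_*-F_\lambda\|_0^2}{\lambda^\alpha}+\frac{2A^2Q_\lambda^2}{n\lambda^\alpha}\Big).$$

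**(E3) Chevet's inequality for signs** (Vershynin, 2018, Theorem 8.7.1). Let $\Theta$ be a $d\times s$ matrix of independent uniform signs, let $T\subset\mathbb R^s$ be bounded, and let $g$ be standard Gaussian in $\mathbb R^s$. For an absolute constant $C$,

$$\mathbb E\sup_{z\in T}\|\Theta z\|_2\le C\Big(\sqrt d\,\sup_{z\in T}\|z\|_2+\mathbb E\sup_{z\in T}|\langle g,z\rangle|\Big).$$

**(E4) Gaussian maxima.** For $N$ centred Gaussian variables with variances at most $V^2$, the expected maximum of their absolute values is at most $V\sqrt{2\log(2N)}$. For $N$ standard Gaussian vectors in $\mathbb R^r$, the expected maximum of their norms is at most $\sqrt r+\sqrt{2\log N}$. Both follow from Gaussian concentration.

**(E5) Bohnenblust–Hille inequality** (Blei, 2001; Defant et al., 2019). For each $q$ there is $C_q$ such that, for every $N$ and every real function $f=\sum_{|S|\le q}f_S\chi_S$ on $\{-1,1\}^N$,

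$$\Big(\sum_S|f_S|^{\frac{2q}{q+1}}\Big)^{\frac{q+1}{2q}}\le C_q\|f\|_\infty .$$

It extends to $\{-1,1\}^{\mathbb N}$ by conditioning on the first $N$ coordinates and letting $N\to\infty$.
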